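# Cross-validated epsilon-net estimators for locally quadratic losses: a finite sample complete class theorem and exact minimax adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-validated ε-net estimator minimizes an empirical loss over each of several finite sets of functions and lets cross-validation choose among the minimizers. It is known to attain minimax rates. We show that, with suitable sets, it can match any estimator with leading constant arbitrarily close to one.

We consider a bounded convex function class, a pointwise and locally quadratic loss that may be reweighted, and a well specified model that contains least favorable families. For every δ > 0 and every estimator T based on (1−δ)n observations, we construct finite sets that depend on T but not on the data. At every parameter value, the resulting risk is at most 1+δ times that of T, plus a remainder. Both risks are maximized over the nuisance features of the distribution.

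The remainder involves only a supremum norm covering number at a fixed resolution and the iterated logarithm of an L² covering number. It is O(log n/n) for Hölder balls of any positive smoothness, when the design density and noise level range over equicontinuous families. Whenever the remainder is negligible, a suitable choice of sets attains the exact asymptotic minimax risk. The construction of the sets is not computationally efficient.

## 1 Introduction

### 1.1 The problem and the results.

Let $O_1,\dots,O_n$ be i.i.d. with law $P$, and suppose that the function $\psi_P$ of interest minimizes the expectation of a loss. Van der Laan and Dudoit (2003) proposed one recipe for all such problems: cover subspaces of the parameter space $\Psi$ by finite nets, minimize the empirical loss over each net, and select a net by cross-validation. For quadratic losses their Theorems 5, 7 and 9 give risk bounds of order $\min_\varepsilon\{\varepsilon^2+\log N(\varepsilon)/n\}$, and hence adaptation to minimax *rates*.

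This leaves open whether anything is lost by always using the recipe. Its output is one point of a set fixed in advance, found without shrinkage, penalty or averaging. One might expect it to lose a constant factor against a good Bayes or shrinkage estimator.

We show that no such factor need be lost. The following results hold for bounded convex $\Psi$ under Assumptions A1–A3 of Section 2.

* **Complete class (Theorem 3).** For any estimator $T$ based on $(1-\delta)n$ observations, there is a cross-validated ε-net estimator $\hat\psi$ based on $n$ observations with
$$\mathrm{Risk}(\hat\psi,\psi)\le(1+\delta)\,\mathrm{Risk}(T,\psi)+C\,\frac{\Lambda_n+\log N_n(\tau)}{n}\qquad\text{for all }\psi\in\Psi .$$
Here $\Lambda_n$ is essentially $\log\log N(n^{-1/2})$, and $N_n(\tau)$ is a covering number at a resolution $\tau$ that does not depend on $n$.
* **Exact adaptivity (Theorem 4).** Given $J$ convex subspaces, one such estimator attains $1+\delta$ times the minimax risk of each, at the same sample size. The remainder grows by $C\log J/n$.

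The nets are specially chosen, and the inner minimization may use a fixed weight function. No weight is needed for log-likelihood losses or homoscedastic least squares.

### 1.2 Earlier work.

Rate optimality of estimators built from nets goes back to Le Cam (1973) and Birgé (1983). See also Yang and Barron (1999), van der Laan, Dudoit and van der Vaart (2006), Rakhlin, Sridharan and Tsybakov (2017) and Neykov (2023). These results cover general classes, up to constant factors.

Exact constants are known for special geometries, such as ellipsoids (Pinsker, 1980; Efromovich and Pinsker, 1996), hyperrectangles (Donoho, Liu and MacGibbon, 1990) and Besov bodies (Donoho and Johnstone, 1998; Zhang, 2005). Zhu and Lafferty (2018) attain Pinsker's constant with finite codebooks. Asymptotic equivalence transfers constants between models (Brown and Low, 1996; Nussbaum, 1996), but it requires smoothness (Brown and Zhang, 1998) and does not produce an empirical risk minimizer.

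Our proof borrows several ideas.

* A Gaussian posterior mean is a penalized least squares estimator (Gribonval, 2011).
* The risk of constrained least squares can be read from expected suprema (Chatterjee, 2014).
* A Gaussian supremum can be replaced by a finite maximum with constant offsets, using majorizing measures (De, Nadimpalli, O'Donnell and Servedio, 2024). Step 3 of Lemma 1 adapts their argument.
* Lindeberg's method applies to smooth maxima and mutual informations (Chatterjee, 2006; Korada and Montanari, 2011).

The main new step is Lemma 1, which turns an arbitrary attainable risk function into a short list of *unpenalized* nets. We also arrange both Lindeberg arguments so that their errors are relative to the risk being matched, however small that risk is compared with the minimax risk.

## 2 Loss functions and the estimator

### 2.1 Locally quadratic loss functions.

Let $X$ be a component of $O$, and let $\mu$ be a probability measure on its range. Write $\|f\|$ for the $L^2(\mu)$ norm and $\langle f,f'\rangle_a=\int aff'\,d\mu$.

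Fix $M\ge1$, a closed interval $\mathcal J\subset[-M,M]$, and a finite nondecreasing function $\omega$ with $\omega(0+)=0$. The parameter space $\Psi$ is a convex set of measurable $\mathcal J$-valued functions. Estimators are $\mathcal J$-valued functions and may be randomized. Each $P$ in the model $\mathcal M$ has a parameter $\psi_P\in\Psi$.

For a positive weight function $w$, let
$$L_w(O,\psi)=w(X)\,\ell(O,\psi(X))+\int w\,b(\psi)\,d\mu .$$
The loss of interest is $L=L_1$, and $d_P(\psi)=P\{L(\cdot,\psi)-L(\cdot,\psi_P)\}$. The following assumptions are made for every $P\in\mathcal M$.

**A1.** $X$ has a $\mu$-density $p_P\le M$. Moreover $|\ell(O,u)-\ell(O,u')|\le F(O)|u-u'|$ on $\mathcal J$, where $E_P[e^{F/M}\mid X]\le M$.

**A2.** For $\psi_P(x)+u\in\mathcal J$, put $\ell^*_u=\ell(O,\psi_P(x)+u)-\ell(O,\psi_P(x))$ and
$$\varphi_P(x,u)=p_P(x)E_P[\ell_u^*\mid X=x]+b(\psi_P(x)+u)-b(\psi_P(x)).$$
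There are functions $h_P,v_P$ with values in $[1/M,M]$ such that, for all $x,u,u'$,
$$u^2/M\le\varphi_P(x,u)\le Mu^2,\qquad |\varphi_P(x,u)-\tfrac12h_P(x)u^2|\le\omega(|u|)u^2,$$
$$\big|p_P(x)E_P[\ell_u^*\ell_{u'}^*\mid X=x]-v_P(x)uu'\big|\le\omega(|u|\vee|u'|)\,|uu'| .$$

Thus $d_P(\psi)=\int\varphi_P(x,\psi(x)-\psi_P(x))\,d\mu$. We write $g_P=h_P^2/v_P$ for the inverse of the sandwich variance. The last assumption asks for a least favorable family, that is, one with Fisher information $g_P$.

**A3.** There are mutually absolutely continuous laws $Q_\psi=Q_{P,\psi}\in\mathcal M$, $\psi\in\Psi$, such that $Q_\psi$ has parameter $\psi$. If $\psi,\psi',\psi''\in\Psi$ are within supremum distance $t$ of $\psi_P$, and $f'=\psi'-\psi$, $f''=\psi''-\psi$, then $\|h_{Q_\psi}-h_P\|_\infty\le\omega(t)$ and
$$\big|\mathrm{KL}(Q_{\psi'}\|Q_\psi)-\tfrac12\|f'\|_{g_P}^2\big|\le\omega(t)\|f'\|^2,\tag{1}$$
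$$\Big|Q_\psi\Big[\Big(\frac{dQ_{\psi'}}{dQ_\psi}-1\Big)\Big(\frac{dQ_{\psi''}}{dQ_\psi}-1\Big)\Big]-\langle f',f''\rangle_{g_P}\Big|\le\omega(t)\|f'\|\,\|f''\| .\tag{2}$$

Define
$$\mathrm{Risk}(T,\psi)=\sup\{E_P\,d_P(T):P\in\mathcal M,\ \psi_P=\psi\}.$$
If $\psi$ determines $P$, this is the ordinary risk.

### 2.2 Examples.

In the regression examples, $p_P$ is uniformly bounded above and away from zero. In all four, the assumptions follow from second order expansions.

**Example 1 (Least squares regression).** Take $\ell=(Y-u)^2/2$ and $b=0$. Let the errors have a uniform conditional exponential moment, and conditional variance $\sigma_P^2(x)$ bounded away from zero. Then $h_P=p_P$ and $v_P=p_P\sigma_P^2$. A3 holds if $\mathcal M$ includes the Gaussian regressions with the same $p_P,\sigma_P^2$ and any $\psi\in\Psi$.

**Example 2 (Binary regression).** Take the log-likelihood loss, $\mathcal J\subset(0,1)$, and let $\psi$ vary freely for each design. Then $h_P=v_P=p_P/\{\psi_P(1-\psi_P)\}$, and A3 holds with the design kept fixed.

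**Example 3 (Density estimation).** Let $O=X$ have density $\psi\in\Psi$, with $\mathcal J\subset(0,\infty)$. The choice $\ell=-\log u$, $b(u)=u$ gives $h_P=v_P=1/\psi_P$. The choice $\ell=-u$, $b(u)=u^2/2$ gives $h_P=1$ and $v_P=\psi_P$. In both cases the model itself verifies A3.

**Example 4 (Quantile regression).** Take the check loss at level $a\in(0,1)$. Let the conditional densities of $Y$ be equicontinuous and bounded above and away from zero on $\mathcal J$, with value $k_P(x)$ at $\psi_P(x)$. Then $h_P=p_Pk_P$ and $v_P=a(1-a)p_P$. A3 holds if $\mathcal M$ includes the asymmetric Laplace regressions with the same $p_P,k_P$ and any $\psi\in\Psi$.

### 2.3 The cross-validated epsilon-net estimator.

A *library* is a nonrandom list of pairs $(S_k,w_k)$, $k\le K$, with $S_k\subset\Psi$ finite. Each $S_k$ is an ε-net of a subspace of $\Psi$, namely its own ε-neighborhood. Put
$$\psi_k(P_n)=\arg\min_{\psi\in S_k}P_nL_{w_k}(\cdot,\psi).$$

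A random split, independent of the data, gives a training sample $P_n^0$ and a validation sample $P_n^1$ of size $np$. Let $\hat k$ minimize the average of $P_n^1L(\cdot,\psi_k(P_n^0))$ over splits. The estimator is $\hat\psi=\psi_{\hat k}(P_n^0)$. As in the theorems of van der Laan and Dudoit, its risk includes the average over splits. A single fixed split is allowed.

### 2.4 The Gaussian benchmark and covering numbers.

White noise with precision function $a$ is the observation of $f\mapsto\langle\theta,f\rangle_a+Z(f)$, where $Z$ is centered Gaussian with covariance $\langle\cdot,\cdot\rangle_a$. Independent observations with precisions $a$ and $a'$ are equivalent to one with precision $a+a'$.

Call $r:\Psi'\to[0,\infty]$ **attainable at $(a,h)$** if
$$\tfrac12E\|\theta-E[\theta\mid Y]\|_h^2\le E\,r(\theta)$$
for every finitely supported prior on $\Psi'$, where $Y$ is white noise with precision $a$. The risk function of any white noise estimator is attainable. Attainability is preserved when $a$ increases or $h$ decreases. Let $\rho(\Psi';a,h)$ be the least attainable constant, which is the white noise minimax risk.

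If $\Psi'$ is convex, shrinking a prior by the factor $\sqrt c$ toward a point of $\Psi'$ shows that
$$\rho(\Psi';ca,h)\le\rho(\Psi';a,h)/c,\qquad0<c\le1.\tag{3}$$

For $P_*\in\mathcal M$, abbreviate $\psi_{P_*},h_{P_*},v_{P_*},g_{P_*}$ to $\psi_*,h_*,v_*,g_*$. Put
$$\Psi(P_*,\tau)=\{\psi\in\Psi:\|\psi-\psi_*\|_\infty\le\tau\}.$$
The **cell** $\mathcal C(P_*,\tau)$ consists of those $P\in\mathcal M$ for which $\psi_P,h_P,v_P$ are within $\tau$ of $\psi_*,h_*,v_*$ in supremum norm.

Let $N_n(\tau)$ be the least number of cells such that each $P\in\mathcal M$ has a neighbor $P'$ in one of them with
$$\mathrm{TV}(P,P')\le n^{-2},\qquad\|\psi_P-\psi_{P'}\|\le n^{-2}.\tag{4}$$
Finally, put
$$H_n=\log N(n^{-1/2},\Psi,\|\cdot\|),\qquad\Lambda_n=\log(3+\log n+H_n).$$
We assume that these numbers are finite.

In all theorems, $\delta\in(0,1)$, and $\tau>0$ is any number below a threshold that depends only on $(M,\omega,\delta)$. The constant $C$ depends only on $(M,\omega,\delta,\tau)$.

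## 3 Finite sample result for epsilon-net estimators

The first theorem says that, within a cell, a short list of nets achieves whatever is achievable in white noise.

**Theorem 1.**

**Assumptions.** A1 and A2 hold, $P_*\in\mathcal M$, and $r$ is attainable on $\Psi(P_*,\tau)$ at $((1-\delta)ng_*,h_*)$.

**Definitions.** Put $t=\delta/(10M^2)$ and $w=h_*/v_*-t$.

**Finite Sample Result.** There are finite sets $S_1,\dots,S_K\subset\Psi$ with $\log K\le C\Lambda_n$ such that the library $(S_k,w)$ satisfies
$$\min_{k\le K}E_P\,d_P(\psi_k(P_n))\le(1+\delta)\,r(\psi_P)+C\Lambda_n/n\qquad\text{for all }P\in\mathcal C(P_*,\tau).$$

We first construct the nets in a Gaussian problem, and then compare that problem with the empirical one.

### 3.1 Construction of the nets.

Let $\Theta$ be a finite subset of a Hilbert space with norm $|\cdot|$, with $\log|\Theta|\le H$. Let $Z$ be standard Gaussian on its span. Let $q$ be a quadratic form with $|u|^2/B\le q(u)\le B|u|^2$, where $B\ge1$. For $\lambda\in(0,1)$ and finite $S$ in the span, define
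$$V_x(S,t)=E\max_{s\in S}\big\{\langle Z,s\rangle-(\tfrac12+\lambda)|s-x|^2-t\,q(s-x)\big\}.$$
The slope of $V_x$ in $t$ measures the $q$-risk of the maximizer.

**Lemma 1.** There are constants $C_0=C_0(B)$ and $C_1=C_1(B,\lambda)$ with the following property. Let $R\ge C_1\log(3+H)$ and $r:\Theta\to[0,R]$. Suppose that, for every prior on $\Theta$, the Bayes risk for loss $q$ given $Y=\theta+Z$ is at most $E\,r(\theta)$. Then there are at most $C_1(1+H)^2$ finite subsets of the convex hull of $\Theta$ such that:

(a) each set $S$ satisfies $\sum_{s\in S}e^{-2|s-x|^2}\le e^{C_1R}$ for all $x$;

(b) for each $\theta\in\Theta$, one of the sets satisfies
$$V_x(S,0)-V_x(S,t)\le t\,r(\theta)+C_0\lambda R$$
whenever $|x-\theta|^2\le B$ and $0\le t\le1$.

**Proof.** The posterior mean is a penalized least squares estimator. We will discretize its range and sort the resulting points by their effective penalty. On each group the penalty is almost constant and can be dropped.

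Constants in $O(\cdot)$ depend only on $B$. Let $\kappa=c_0\lambda$, where $c_0=c_0(B)\le1$ is chosen in Step 5. By taking $C_1$ large, we may assume that $R$ exceeds any given function of $(B,\lambda)$.

It suffices to show that, for each nonempty $\Theta'\subset\Theta$, one set satisfies (a), and satisfies (b) for a fraction at least $p_0\ge c(B,\lambda)/(1+H)$ of the points of $\Theta'$. Removing those points and repeating exhausts $\Theta$ in at most $1+H/p_0$ rounds. So let $\theta$ have the uniform prior $\pi$ on $\Theta'$, and let $\nu_Y$ be the posterior.

*Step 1: a coarse net.* By the minimax theorem for a finite parameter set, some estimator $T$ has $E_\theta|T-\theta|^2\le2BR$ for all $\theta\in\Theta$. Let $\mathcal N$ be a maximal subset of $\Theta'$ with pairwise distances greater than $4\sqrt{BR}$. Let $c(\theta)$ be a point of $\mathcal N$ nearest to $\theta$.

The events $\{|T-c|\le2\sqrt{BR}\}$, $c\in\mathcal N$, are disjoint, and each has probability at least $1/2$ when the mean of $Y$ is $c$. By Cauchy–Schwarz, its probability when the mean is $x$ is at least $e^{-|c-x|^2}/4$. Hence
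$$\sum_{c\in\mathcal N}e^{-|c-x|^2}\le4.\tag{5}$$
By projection, this also holds for $x$ outside the span.

*Step 2: localizing the posterior.* Let $\pi_c$ be the mixture of the laws $\pi(\cdot\mid c(\theta)=c')$ with weights proportional to $e^{-|c-c'|^2}$. For a probability $\nu$ on $\Theta'$, write $m(\nu)$ for its mean and put
$$D_c(\nu)=\mathrm{KL}(\nu\|\pi_c)+\int|u-c|^2\,d\nu(u).$$

Let $\theta'$ be a fresh draw from $\nu_Y$. By (5),
$$E\,\mathrm{KL}(\nu_Y\|\pi_{c(\theta)})\le\log4+E|c(\theta)-c(\theta')|^2+I(\theta;Y)-\mathrm{Ent}(c(\theta)),$$
where $I$ is mutual information and $\mathrm{Ent}$ is Shannon entropy. The last difference is at most
$$I(\theta;Y\mid c(\theta))\le\tfrac12E|\theta-c(\theta)|^2\le8BR.$$
Also $E|\theta-\theta'|^2=2E|\theta-m(\nu_Y)|^2\le2BR$. Therefore $E\,D_{c(\theta)}(\nu_Y)=O(R)$. Choose $A=O(1/\kappa)$ so that
$$\Pr\{D_{c(\theta)}(\nu_Y)>AR\}\le\kappa/8.\tag{6}$$

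The compact set $\Gamma_c=\{m(\nu):D_c(\nu)\le AR\}$ lies within distance $\sqrt{AR}$ of $c$. The variational formula for relative entropy gives
$$\langle Z,m(\nu)-c\rangle\le D_c(\nu)+\log\int e^{\langle Z,u-c\rangle-|u-c|^2/2}\,d\pi_c(u).$$
By Jensen's inequality, $E\sup_{m\in\Gamma_c}\langle Z,m\rangle\le AR$. Empty sets $\Gamma_c$ are ignored.

*Step 3: discretization.* We use the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1). It provides partitions $\mathcal A_k$ of $\Gamma_c$, with $|\mathcal A_k|\le2^{2^k}$, such that
$$\sup_{m\in\Gamma_c}\sum_k2^{k/2}\operatorname{diam}\mathcal A_k(m)\le L_0\,E\sup_{m\in\Gamma_c}\langle Z,m\rangle.$$
Here $L_0$ is universal and $\mathcal A_k(m)$ is the part containing $m$.

Put $\kappa'=\kappa/(2\sqrt{A+1})$. Consider $\lceil L_0A/\kappa'\rceil$ consecutive values of $k$, starting at $\lceil\log_2R\rceil$. For each $m$, one of these values satisfies
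$$\operatorname{diam}\mathcal A_k(m)\le\kappa'R\,2^{-k/2}\le\kappa\sqrt R.\tag{7}$$
Keep the closures of all parts in this range of $k$ that satisfy (7). They cover $\Gamma_c$, and there are at most $e^{C(B,\lambda)R}$ of them.

Index the kept sets, for all $c$ together, as $G_i$, with associated $c_i$ and $k_i$. Choose $s_i\in G_i$. Since
$$|c_i-x|^2\le2AR+2|s_i-x|^2,\tag{8}$$
inequality (5) shows that every subset of $\{s_i\}$ satisfies (a).

Define
$$\mathrm{pen}(\nu)=\mathrm{KL}(\nu\|\pi)+\tfrac12\int|u-m(\nu)|^2\,d\nu(u),$$
$$F_i(Z)=\sup\{\langle Z,m(\nu)-s_i\rangle-\mathrm{pen}(\nu):\ D_{c_i}(\nu)\le AR,\ m(\nu)\in G_i\}.$$
The function $F_i$ is $\operatorname{diam}(G_i)$-Lipschitz. Its mean $\bar F_i$ lies in $[-H-AR,AR]$.

For fixed $\theta$, consider the inequality
$$|F_i(Z)-\bar F_i|\le\kappa(R+|s_i-\theta|^2).\tag{9}$$
By Gaussian concentration, (7), (8) and $2^{k_i}\ge R$, it fails with probability at most
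$$2\exp\{-(2A+2)(2^{k_i}+2|s_i-\theta|^2)\}\le2\exp\{-2\cdot2^{k_i}-|c_i-\theta|^2\}.$$
Summing and using (5), we find that (9) holds for all $i$ except with probability $16e^{-R}\le\kappa/8$.

*Step 4: choosing a level.* The posterior mean is Bayes for $q$. Thus $q(m(\nu_Y)-\theta)-r(\theta)$ has nonpositive mean and is at least $-R$. It follows that
$$q(m(\nu_Y)-\theta)\le r(\theta)+\kappa R\tag{10}$$
with probability at least $\kappa/(1+\kappa)\ge\kappa/2$.

Call $(\theta,Z)$ *good* if (9) holds for all $i$, (10) holds, and $D_{c(\theta)}(\nu_Y)\le AR$. By (6), this has probability at least $\kappa/4$. For a good pair, let $i^*$ be the first index for which $\nu_Y$ is feasible in the supremum defining $F_i$.

Give index $i$ the *level* $\lfloor\bar F_i/(\kappa R)\rfloor$. There are at most $C(B,\lambda)(1+H)$ levels. Hence, for some level, the event "good, with $i^*$ at this level" has probability at least $2p_0$, where $p_0\ge c(B,\lambda)/(1+H)$. Let $S$ consist of the points $s_i$ at this level. For a fraction at least $p_0$ of the points $\theta\in\Theta'$, the event has conditional probability at least $p_0$. Fix such a $\theta$, and let $\mathcal G$ be the corresponding set of noise values.

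*Step 5: dropping the penalty.* Let $z\in\mathcal G$, $y=\theta+z$, $m^*=m(\nu_y)$ and $s^*=s_{i^*}$. By the Gibbs variational principle, $\nu_y$ minimizes $\frac12|y-m(\nu)|^2+\mathrm{pen}(\nu)$. Equivalently, it maximizes
$$\langle z,m(\nu)\rangle-\tfrac12|m(\nu)-\theta|^2-\mathrm{pen}(\nu).$$
By (7), every $i$ therefore satisfies
$$\langle z,s_i\rangle+F_i(z)-\tfrac12\big(|s_i-\theta|+\kappa\sqrt R\big)^2\le\langle z,s^*\rangle+F_{i^*}(z)-\tfrac12|m^*-\theta|^2.\tag{11}$$

Let $|x-\theta|^2\le B\le\kappa^2R$. By (7) and (10),
$$|s^*-x|^2=|m^*-\theta|^2+O(\kappa R)=O(R),\qquad q(s^*-x)\le r(\theta)+O(\kappa R).\tag{12}$$
If $i$ has the same level as $i^*$, then (9) gives $F_{i^*}(z)-F_i(z)\le O(\kappa)(R+|s_i-x|^2)$. Thus (11) yields, for all $s\in S$,
$$\langle z,s-s^*\rangle\le\tfrac12|s-x|^2-\tfrac12|s^*-x|^2+O(\kappa)(R+|s-x|^2).\tag{13}$$

Talagrand's (1996) transportation inequality states that $W_2^2(\gamma',\gamma)\le2\,\mathrm{KL}(\gamma'\|\gamma)$ for the standard Gaussian law $\gamma$ and any law $\gamma'$. Taking $\gamma'=\gamma(\cdot\mid\mathcal G)$, we couple $Z$ with $\tilde Z\in\mathcal G$ so that $E|Z-\tilde Z|^2\le2\log(1/p_0)$. Apply (13) with $z=\tilde Z$, and use
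$$\langle Z-\tilde Z,s-s^*\rangle\le|Z-\tilde Z|^2/\kappa+O(\kappa)(R+|s-x|^2).$$
Choose $c_0$ so that the $O(\kappa)$ factors total at most $\lambda$. Then
$$\max_{s\in S}\{\langle Z,s\rangle-(\tfrac12+\lambda)|s-x|^2\}\le\langle Z,s^*\rangle-\tfrac12|s^*-x|^2+\lambda R+|Z-\tilde Z|^2/\kappa.$$

Since $s^*\in S$, (12) bounds the right side by
$$\max_{s\in S}\{\langle Z,s\rangle-(\tfrac12+\lambda)|s-x|^2-tq(s-x)\}+t\,r(\theta)+O(\lambda R)+|Z-\tilde Z|^2/\kappa .$$
Take expectations. For large $C_1$ we have $2\log(1/p_0)/\kappa\le\lambda R$, which proves (b). ∎

### 3.2 Comparison with the empirical criterion.

For $\beta\ge1$ and $z\in\mathbb R^S$, let $\Phi(z)=\beta^{-1}\log\sum_se^{\beta z_s}$.

**Lemma 2.** Let $\xi,\gamma$ be centered random vectors indexed by a finite set $S$, and let $\alpha,\sigma_s\ge0$. Suppose that $|E\xi_s\xi_{s'}-E\gamma_s\gamma_{s'}|\le\alpha\sigma_s\sigma_{s'}$. Suppose also that
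$$E\big[|\xi_s|^3e^{\beta|\xi_s|+\beta|\xi_{s'}|}\big]\le\alpha\sigma_s^2,\qquad Ee^{\beta\xi_s}\le2,$$
for all $s,s'$, and likewise for $\gamma$. Then, for i.i.d. copies and every $z$,
$$E\,\Phi\Big(z+\sum_{i\le n}\xi_i\Big)\le E\,\Phi\Big(z+\sum_{i\le n}\gamma_i+8n\beta^2\alpha\sigma^2\Big),\qquad\sigma^2=(\sigma_s^2)_s.$$

**Proof.** It suffices to take $n=1$, since we can then replace the summands one at a time. Let $\pi_s(z)=\partial_s\Phi(z)$, a probability vector.

The Hessian of $\Phi$ is $\beta(\operatorname{diag}\pi-\pi\pi^\top)$. The third derivative of $u\mapsto\Phi(z+u\xi)$ is at most $8\beta^2\sum_s\pi_s(z+u\xi)|\xi_s|^3$ in absolute value. For $0\le u\le1$, Jensen's inequality gives
$$\pi_s(z+u\xi)\le\pi_s(z)\sum_{s'}\pi_{s'}(z)e^{\beta|\xi_s|+\beta|\xi_{s'}|}.$$
Taylor expansion at $z$ now yields
$$E\Phi(z+\xi)-E\Phi(z+\gamma)\le(\beta+\tfrac83\beta^2)\,\alpha\sum_s\pi_s(z)\sigma_s^2.$$

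Two further applications of Jensen's inequality give
$$E\pi_s(z+\gamma)\ge\pi_s(z)\exp\Big\{-E\log\sum_{s'}\pi_{s'}(z)e^{\beta\gamma_{s'}}\Big\}\ge\pi_s(z)/2.$$
By convexity, adding $8\beta^2\alpha\sigma^2$ to the argument raises $E\Phi(z+\gamma)$ by at least $4\beta^2\alpha\sum_s\pi_s(z)\sigma_s^2$. This covers the Taylor error. ∎

Return to the setting of Theorem 1. Define
$$|f|^2=n\|f\|^2_{w^2v_*},\qquad q(f)=\tfrac n2\|f\|^2_{wv_*}.$$
The weight was chosen to give the identity
$$\tfrac n2\|f\|^2_{wh_*}=\tfrac12|f|^2+t\,q(f).\tag{14}$$
For $P\in\mathcal C(P_*,\tau)$ and finite $S\subset\Psi(P_*,\tau)$, put $f_s=s-\psi_P$ and
$$U_s=-nP_n\{L_w(\cdot,s)-L_w(\cdot,\psi_P)\},\qquad U^G_s=Z(f_s)-\tfrac12|f_s|^2-t\,q(f_s),$$
where $Z$ is isonormal for $|\cdot|$.

**Lemma 3.** Suppose that $\sum_{s\in S}e^{-2|f_s|^2}\le e^{C_1R}$, with $R>0$. If $\tau$ is small in terms of $(M,\omega,\lambda,C_1)$, then for all real numbers $a_s$,
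$$E\max_s(U_s+a_s)\le E\max_s(U_s^G+a_s+\lambda|f_s|^2)+\lambda R+C(M)/\tau .$$
The same holds with $U$ and $U^G$ interchanged.

**Proof.** Here constants in $O(\cdot)$ depend only on $M$. Put $\alpha_0=\tau+\omega(2\tau)$ and
$$D_s=w(X)\{\ell(O,s(X))-\ell(O,\psi_P(X))\}.$$
By A1, $PD_s=O(\|f_s\|)$. With independent random signs $\zeta_i$, let
$$\xi_{i,s}=PD_s-D_s(O_i)+\zeta_iPD_s.$$
These vectors are centered. By A2,
$$E\xi_s\xi_{s'}=PD_sD_{s'}=\langle f_s,f_{s'}\rangle_{w^2v_*}+O(\alpha_0)\|f_s\|\|f_{s'}\|.$$

By A2, (14) and the arithmetic–geometric mean inequality,
$$\Big|U_s-\Big\{\sum_i\xi_{i,s}-\tfrac12|f_s|^2-tq(f_s)\Big\}\Big|\le O(\alpha_0)|f_s|^2+O(1)\frac{(\sum_i\zeta_i)^2}{\tau n}.\tag{15}$$
The last term does not depend on $s$ and has mean $O(1/\tau)$.

Choose $\beta=\max(4,C_1)/\lambda$. The hypothesis on $S$ gives
$$\max_sz_s\le\Phi(z)\le\max_s(z_s+\tfrac\lambda2|f_s|^2)+\lambda R.\tag{16}$$

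Let $\gamma$ be Gaussian with covariance $\langle f_s,f_{s'}\rangle_{w^2v_*}$. We have $\|f_s\|_\infty\le2\tau$ and $|\xi_s|=O(F|f_s(X)|+\|f_s\|)$. Hence, once $\beta\tau$ is small, A1 gives the hypotheses of Lemma 2 with $\sigma_s=\|f_s\|$ and $\alpha=O(\alpha_0)$. They are symmetric in $\xi$ and $\gamma$. Combine Lemma 2 with (15) and (16), and take $\tau$ so small that the resulting terms $O(\beta^2\alpha_0)|f_s|^2$ total at most $\lambda|f_s|^2/2$. ∎

### 3.3 Proof of Theorem 1.

Put $\delta_1=\delta/10$ and $B=4M^3$. Then
$$(1-\delta_1)h_*\le wv_*\le h_*,\qquad(1-\delta)g_*\le w^2v_*\le M^3,\qquad|f|^2/B\le q(f)\le B|f|^2.$$
In particular, $nr$ satisfies the Bayes risk hypothesis of Lemma 1 on every finite subset of $\Psi(P_*,\tau)$. We choose $\lambda$ first, in terms of $(M,\delta)$, then $C_1$ from Lemma 1, and then $\tau$.

Partition $\Psi(P_*,\tau)$ into at most $e^{H_n}$ sets of $L^2(\mu)$-diameter at most $2n^{-1/2}$. In each set choose a representative $\theta$ at which $nr$ is within $1$ of its infimum.

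Put $R_0=C_1\log(3+H_n)$. Let $R$ run through $R_0,2R_0,4R_0,\dots$, up to the first value exceeding $4M^3n+1$. For each $R$, apply Lemma 1 to the representatives with $nr(\theta)\le R$. Collect all the resulting sets, together with $\{\psi_*\}$. They lie in $\Psi(P_*,\tau)$ by convexity, and $\log K\le C\Lambda_n$.

Fix $P$ in the cell. Since $d_P\le4M^3$, we may assume $r(\psi_P)\le4M^3$. The representative $\theta$ of $x=\psi_P$ satisfies $|x-\theta|^2\le B$ and $nr(\theta)\le nr(x)+1$. Take the least $R\ge nr(\theta)$ on our list, so that $R\le2nr(\theta)+R_0$. Let $S$ be the set given by Lemma 1(b), and let $\hat s$ be its empirical minimizer.

Put $a_s=tq(f_s)-2\lambda|f_s|^2$. Since $\hat s$ maximizes $U_s$, Lemmas 3 and 1 give
$$\begin{aligned}
(t-2\lambda B)\,E\,q(f_{\hat s})\le E\,a_{\hat s}&\le E\max_s(U_s+a_s)-E\max_sU_s\\
&\le V_x(S,0)-V_x(S,t)+2\lambda R+C\\
&\le t\,nr(\theta)+(C_0+2)\lambda R+C .
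\end{aligned}$$
For $\lambda$ small, this implies $E\,q(f_{\hat s})\le(1+\delta_1)nr(x)+C\Lambda_n$.

For $\tau$ small, A2 gives $n\,d_P(s)\le(1+\delta_1)(1-\delta_1)^{-1}q(f_s)$ on $S$. Finally, $(1+\delta_1)^2/(1-\delta_1)\le1+\delta$. ∎

## 4 Finite sample lower bound for arbitrary estimators

The next theorem is the converse of Theorem 1. It has no remainder and involves no covering number.

**Theorem 2.**

**Assumptions.** A2 and A3 hold, $P_*\in\mathcal M$, and $Q_\psi=Q_{P_*,\psi}$. Let $T$ be any estimator based on $n$ observations.

**Finite Sample Result.** The function $\psi\mapsto(1+\delta)E_{Q_\psi}d_{Q_\psi}(T)$ is attainable on $\Psi(P_*,\tau)$ at $((1+\delta)ng_*,h_*)$.

**Proof.** Let $\theta$ have a finitely supported prior on $\Psi(P_*,\tau)$. All observations below are independent given $\theta$. For data $\mathcal E$, write
$$m(\mathcal E)=\tfrac12E\|\theta-E[\theta\mid\mathcal E]\|_{h_*}^2.$$

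*Step 1: one observation.* Let $O\sim Q_\theta$, and let $Y$ be white noise with precision $g_*$. Consider any law $\nu$ on the support of the prior, with mean $\bar\theta$, and put $\bar Q=\int Q_\theta\,d\nu$. Under $\nu$,
$$I(\theta;O)=\int\mathrm{KL}(Q_\theta\|Q_{\bar\theta})\,d\nu-\mathrm{KL}(\bar Q\|Q_{\bar\theta}).$$
Integrate (2) twice with respect to $\nu$. The inner product term vanishes, so
$$\mathrm{KL}(\bar Q\|Q_{\bar\theta})\le\chi^2(\bar Q\|Q_{\bar\theta})\le\omega(\tau)\int\|\theta-\bar\theta\|^2\,d\nu.$$
Together with (1), this shows that $I(\theta;O)$ equals $\frac12\int\|\theta-\bar\theta\|^2_{g_*}d\nu$ up to relative error $O(\omega(\tau))$. The same holds for $Y$ with relative error $O(\tau^2)$. Indeed, (1) is then exact, and the expectation in (2) is $e^{\langle f',f''\rangle_{g_*}}-1$.

One observation also cannot remove much variance. In terms of densities,
$$m(O)=\tfrac14\iint\|\theta-\theta'\|_{h_*}^2\Big(\int\frac{dQ_\theta\,dQ_{\theta'}}{d\bar Q}\Big)d\nu(\theta)\,d\nu(\theta').$$
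The inner integral is at least $(\int\sqrt{dQ_\theta dQ_{\theta'}})^2\ge e^{-\mathrm{KL}(Q_\theta\|Q_{\theta'})}$, which is at least $1/2$ for small $\tau$.

Apply these facts with $\nu$ equal to the posterior given $\mathcal E$. We obtain $m(\mathcal E)\le2m(\mathcal E,O)$, and then
$$|I(\theta;\mathcal E,O)-I(\theta;\mathcal E,Y)|\le\alpha\,m(\mathcal E,O),\qquad\alpha=C(M)\{\tau+\omega(\tau)\}.\tag{17}$$

*Step 2: all observations.* Let $\mathcal E_i(u)$ consist of $n-i$ copies of $O$, $i$ copies of $Y$, and white noise with precision $uh_*$. Put $I_i(u)=I(\theta;\mathcal E_i(u))$ and $m_i(u)=m(\mathcal E_i(u))$.

The identity of Guo, Shamai and Verdú (2005) states that the derivative of mutual information in the signal-to-noise ratio of a Gaussian channel is half the minimum mean squared error. Applied conditionally, it gives $I_i'=m_i$. Also $m_i$ is nonincreasing, and $|I_{i+1}-I_i|\le\alpha m_i$ by (17).

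For $\kappa>0$, define
$$\bar m_i(u)=\int_0^\infty\kappa e^{-\kappa y}m_i(u+y)\,dy=\kappa\Big\{\int_0^\infty\kappa e^{-\kappa y}I_i(u+y)\,dy-I_i(u)\Big\}.$$
The second expression gives $\bar m_{i+1}\le\bar m_i+\kappa\alpha(\bar m_i+m_i)$. The first expression and monotonicity give, for $u\ge\alpha$,
$$\bar m_i(u-\alpha)\ge e^{-\kappa\alpha}\{\bar m_i(u)+\kappa\alpha\,m_i(u)\}.$$
Hence $\bar m_{i+1}(u)\le e^{2\kappa\alpha}\bar m_i(u-\alpha)$. Iterating, for every $y>0$,
$$(1-e^{-\kappa y})\,m_n(n\alpha+y)\le\bar m_n(n\alpha)\le e^{2n\kappa\alpha}m_0(0).$$

Take $\kappa=1/(n\alpha^{2/3})$ and $y=n\alpha^{1/3}$. Since $h_*\le M^2g_*$, the precision of $\mathcal E_n(n\alpha+y)$ is at most $(1+\delta)ng_*$ for small $\tau$. The white noise Bayes risk at precision $(1+\delta)ng_*$ is therefore at most $(1+\delta)^{1/2}m_0(0)$, again for small $\tau$.

*Step 3: the actual loss.* Clip $T$ pointwise to $[\psi_*-\tau,\psi_*+\tau]$. An error $u$ becomes an error $u'$ with $|u'|\le\min(|u|,2\tau)$. For small $\tau$,
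$$\tfrac12h_*(x)u'^2\le(1+\delta)^{1/2}\varphi_{Q_\theta}(x,u).$$
If $|u|\le\sqrt\tau$, this follows from the expansion in A2 and the bound on $h_{Q_\theta}$ in A3. Otherwise it follows from $\varphi_{Q_\theta}\ge\tau/M\ge2M\tau^2$.

Thus $m_0(0)\le(1+\delta)^{1/2}E\,d_{Q_\theta}(T)$, which completes the proof. ∎

## 5 Finite sample result for the cross-validated epsilon-net estimator

### 5.1 The complete class theorem.

We need the oracle inequality of van der Laan and Dudoit (2003), in a form that allows unbounded losses (van der Vaart, Dudoit and van der Laan, 2006). We include the short proof.

**Lemma 4.** Under A1 and A2,
$$E_P\,d_P(\hat\psi)\le(1+\delta)\min_{k\le K}E_P\,d_P(\psi_k(P_n^0))+C\frac{\log K}{np}.$$

**Proof.** Let $L^*=L(\cdot,\psi)-L(\cdot,\psi_P)$. For $|u|$ small in terms of $M$, A1 and A2 give
$$\log Pe^{u(PL^*-L^*)}\le C(M)u^2d_P(\psi).$$
Put $\eta=\delta/(1+\delta)$, and take $u$ to be a small multiple of $\eta$. Conditionally on the split and the training sample, the exponential moment bound gives
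$$E\max_k\{(1-\eta)d_P(\psi_k(P_n^0))-P_n^1L_k^*\}\le\frac{\log K}{u\,np}.$$
Average over splits and use the definition of $\hat k$. ∎

**Theorem 3.**

**Assumptions.** A1–A3 hold. Let $T$ be any estimator based on at most $(1-\delta)n$ observations.

**Finite Sample Result.** There is a library whose cross-validated ε-net estimator, with $np=\lceil\delta n/20\rceil$, satisfies
$$\mathrm{Risk}(\hat\psi,\psi)\le(1+\delta)\,\mathrm{Risk}(T,\psi)+C\,\frac{\Lambda_n+\log N_n(\tau)}{n}\qquad\text{for all }\psi\in\Psi.$$
If $h_P/v_P$ is a constant function for every $P$, all weights can be taken equal to one.

**Proof.** Put $\delta'=\delta/20$ and $n_0=n-np$. Since $d_P$ is bounded, we may assume that $n$ is large enough for $n_0\ge(1-2\delta')n$.

We first note that nearby laws give nearby risks. Suppose that $\mathrm{TV}(P,P')\le Cn^{-2}$ and $\|\psi_P-\psi_{P'}\|\le n^{-2}$. By A1, A2 and Cauchy–Schwarz,
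$$|d_P(\psi)-d_{P'}(\psi)|\le2M\int F\,d|P-P'|+d_{P'}(\psi_P)\le C/n.$$
Also $\mathrm{TV}(P^n,P'^n)\le C/n$. So any estimator $T'$ based on at most $n$ observations satisfies
$$|E_Pd_P(T')-E_{P'}d_{P'}(T')|\le C/n.\tag{18}$$
By (1) and Pinsker's inequality, this applies to $Q_{P_*,\psi}$ and $Q_{P_*,\psi'}$ whenever $\|\psi-\psi'\|\le n^{-2}$.

Now take $N_n(\tau)$ cells as in (4). For each center $P_*$, apply Theorem 2 with $\delta'$. Since $(1+\delta')(1-\delta)n\le(1-\delta')n_0$, the function
$$r(\psi)=(1+\delta')E_{Q_{P_*,\psi}}d_{Q_{P_*,\psi}}(T)$$
is attainable at $((1-\delta')n_0g_*,h_*)$. Apply Theorem 1 with $\delta'$ and $n_0$, and pool the libraries of all cells. Then $\log K\le C\Lambda_n+\log N_n(\tau)$.

By Lemma 4 with $\delta'$, every $P'$ in the cell of $P_*$ satisfies
$$E_{P'}d_{P'}(\hat\psi)\le(1+\delta')^2r(\psi_{P'})+C\{\Lambda_n+\log N_n(\tau)\}/n.$$
For general $P$, choose its neighbor $P'$ from (4). Use (18) to replace $P'$ by $P$ on the left, and $\psi_{P'}$ by $\psi_P$ on the right. The result follows from $r(\psi_P)\le(1+\delta')\mathrm{Risk}(T,\psi_P)$ and $(1+\delta')^3\le1+\delta$.

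If $h_*/v_*$ is constant, so is $w$, and it does not affect the minimizer. ∎

### 5.2 Losses with an estimated nuisance parameter.

The sets in Theorem 1 depend on the loss only through $h_*,v_*$ and the constants in A1–A2. This allows a loss $\ell=\ell_P$ that involves an unknown nuisance parameter. Let $\hat\ell$ be a working loss, obtained for example from independent data and treated as fixed. Put $e=\hat\ell-\ell_P$.

**Proposition 1.** Suppose that A1 and A2 hold for $\ell_P$, that $|e(O,u)-e(O,u')|\le\tau F(O)|u-u'|$, and that
$$\big|P\big[w(X)\{e(O,\psi(X))-e(O,\psi_P(X))\}\big]\big|\le r_1\|w\|_\infty\|\psi-\psi_P\|$$
for all bounded $w$ and all $\psi\in\Psi$. Then Theorem 1 and Lemma 4 hold at $P$ for estimators computed with $\hat\ell$, with $Cr_1^2$ added to their right sides.

**Proof.** In Lemma 3, the envelope at most doubles, and the second moments change by $O(\tau)\|f_s\|\|f_{s'}\|$. The mean of $U_s$ changes by
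$$O(nr_1\|f_s\|)\le O(\tau)|f_s|^2+O(nr_1^2/\tau).$$
So Lemma 3 holds with an extra term $Cnr_1^2$, and Section 3.3 is otherwise unchanged.

In Lemma 4, the exponential moment bound still holds. The mean of the working excess loss is within $\eta d_P+Mr_1^2/\eta$ of $d_P$ for every $\eta>0$. Repeat the proof with $\eta$ a small multiple of $\delta$. ∎

## 6 Finite sample result for the adaptive cross-validated epsilon-net estimator

### 6.1 The exact minimax risk.

In the minimax comparison, the competing estimators may use all $n$ observations.

**Theorem 4.**

**Assumptions.** A1–A3 hold, and $\Psi_1,\dots,\Psi_J$ are nonempty convex subsets of $\Psi$.

**Definitions.** With the infimum over all estimators based on $n$ observations, put
$$\mathrm{Risk}_n^*(\Psi_j)=\inf_T\sup_{\psi\in\Psi_j}\mathrm{Risk}(T,\psi),\qquad\rho_n(\tau)=\sup_{P\in\mathcal M}\rho(\Psi(P,\tau);ng_P,h_P).$$

**Finite Sample Result.** There is one cross-validated ε-net estimator such that, for all $j\le J$,
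$$\sup_{\psi\in\Psi_j}\mathrm{Risk}(\hat\psi,\psi)\le(1+\delta)\,\mathrm{Risk}_n^*(\Psi_j)+C\,\frac{\Lambda_n+\log N_n(\tau)+\log J}{n}.\tag{19}$$
Moreover,
$$\frac{\rho_n(\tau)}{1+\delta}\le\mathrm{Risk}_n^*(\Psi)\le(1+\delta)\rho_n(\tau)+C\,\frac{\Lambda_n+\log N_n(\tau)}{n}.\tag{20}$$

**Asymptotic Implication.** Let $J$ and the subspaces depend on $n$. Suppose that, for every fixed $\tau>0$,
$$\Lambda_n+\log N_n(\tau)+\log J=o\Big(n\min_j\mathrm{Risk}_n^*(\Psi_j)\Big).\tag{21}$$
Then there are cross-validated ε-net estimators $\hat\psi_n$ with
$$\max_{j\le J}\frac{\sup_{\psi\in\Psi_j}\mathrm{Risk}(\hat\psi_n,\psi)}{\mathrm{Risk}^*_n(\Psi_j)}\to1 .$$

**Proof.** Take $\delta'$, $n_0$ and the cells from the proof of Theorem 3. Let $T_j$ be within $1/n$ of minimax on $\Psi_j$. For a center $P_*$, let $\Psi_{j*}$ consist of the points of $\Psi(P_*,\tau)$ that are within $L^2(\mu)$-distance $n^{-2}$ of some point of $\Psi_j$. This set is convex. We ignore it if it is empty.

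By Theorem 2 and (18),
$$\rho(\Psi_{j*};(1+\delta')ng_*,h_*)\le(1+\delta')\,\mathrm{Risk}_n^*(\Psi_j)+C/n.$$
By (3), lowering the precision to $(1-\delta')n_0g_*$ costs a factor of at most $(1+\delta')/\{(1-\delta')(1-2\delta')\}$. Apply Theorem 1 to the function that equals the resulting bound on $\Psi_{j*}$ and is infinite elsewhere.

Pool the libraries over all $j$ and all cells. Lemma 4 and (18) give (19), because
$$\frac{(1+\delta')^4}{(1-\delta')(1-2\delta')}\le1+\delta.$$

Starting the same construction from the constant $\rho_n(\tau)$ gives the upper bound in (20). Theorem 2 and (3) give $\rho_n(\tau)\le(1+\delta')^2\,\mathrm{Risk}_n^*(\Psi)$, which is the lower bound. For the asymptotic implication, let $\delta$ tend to zero sufficiently slowly. ∎

### 6.2 Examples of covering numbers.

Let $\mu$ be Lebesgue measure on $[0,1]^d$. In Examples 1–4, suppose that $p_P$, $\sigma_P^2$ and $k_P$, where they occur, range over sets that are totally bounded in supremum norm. Equicontinuity suffices, with any modulus.

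**Example 5 (Hölder classes).** Let $\Psi$ lie in a Hölder ball of smoothness $a>0$. By the Arzelà–Ascoli theorem, $N_n(\tau)$ is bounded in $n$. The classical entropy bound gives $H_n=O(n^{d/(2a)})$. The remainder in Theorem 3 is therefore $O(\log n/n)$, for every $a>0$ and every $d$.

**Example 6 (Monotone functions and bounded variation).** Consider binary regression, or least squares regression with Gaussian errors. Let $\Psi$ consist of the $\mathcal J$-valued functions $x\mapsto\nu([0,x])$, where $\nu$ is a signed measure of total variation at most $A$. For $d=1$ we may instead take all nondecreasing $\mathcal J$-valued functions.

Round $x$ down to a grid of mesh $1/G$. The resulting function is again in $\Psi$, and it differs from the original by $O(1/G)$ in $L^1$. A suitable $G$ of order $n^4$ gives (4).

Up to a fixed factor, each rounded function is a mixture of signed indicators of grid orthants. By Hoeffding's inequality and a union bound over the grid, an average of $O(\tau^{-2}\log n)$ such indicators approximates it uniformly to within a small multiple of $\tau$. Hence $\log N_n(\tau)=O(\log^2n)$ for fixed $\tau$. Rounding the function values as well shows that $H_n$ is at most polynomial in $n$. The remainder is therefore $O(\log^2n/n)$.

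### 6.3 Asymptotic adaptivity.

In Examples 5 and 6, condition (21) holds for any polynomial number of convex subspaces whose minimax risks are at least $n^{-1+c}$, for some fixed $c>0$. This includes Hölder balls, with rate $n^{-2a/(2a+d)}$, and monotone functions, with rate $n^{-2/3}$. These are the two classes for which van der Laan and Dudoit (2003, Section 14.4) verified the optimal rate. Under A1–A3, and in the models just described, a cross-validated ε-net estimator attains the optimal constant on them as well, simultaneously over the listed subspaces. No closed form for that constant is needed.

The theorems concern the nets constructed in Lemma 1, whose computation may be prohibitive. They make no claim for arbitrary nets, for losses that are not locally quadratic, or for the estimator refitted on the whole sample.
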